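# On the Price of Pattern Recovery with Convex Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian and Jia showed that a preconditioned fused Lasso recovers the jump pattern of a blocky signal, and observed that the resulting estimate is heavily biased. We prove that convexity of the penalty makes this unavoidable. For any lower semicontinuous loss of the residual, convex or not, and any convex penalty, exact pattern recovery forces a mean squared error of order $\sigma^2$, however long the blocks and however large the jumps. We then find the exact trade-off for least squares. With $s$ true jumps and at most $k$ pattern errors, the best error over all convex penalties is of order $\sigma^2n^{-2j/(2j+1)}$, where $j=\lfloor k/2s\rfloor$. In particular, consistency requires two thirds of the reported jumps to be false. Finally, we show that preconditioning breaks this second barrier: with one false jump per true jump, it attains the error $\sigma^2\log^2n/n$.

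## 1. Introduction

Suppose that we observe

$$y_i=\mu_i^*+\epsilon_i,\qquad i=1,\dots,n,$$

where the $\epsilon_i$ are independent $N(0,\sigma^2)$ and $\mu^*$ is constant on a few blocks. Write $Y=(y_1,\dots,y_n)^T$. A vector $\mu$ *jumps at* $u$ if $\mu_{u+1}\ne\mu_u$. Let $X_u=(\mathbf 1\{i>u\})_{i\le n}$. A signal with jumps $J_1,\dots,J_s$ at $t_1<\dots<t_s$ is then a constant plus $\sum_iJ_iX_{t_i}$.

The Fused Lasso Signal Approximator (FLSA) of Tibshirani et al. (2005) is an estimator of the form

$$\hat\mu=\operatorname*{argmin}_{\mu\in\mathbb R^n}\ \rho(Y-\mu)+f(\mu).\tag{1}$$

We allow any nonrandom lower semicontinuous $\rho,f:\mathbb R^n\to(-\infty,\infty]$ with $f$ proper and convex. This covers all weights, convex constraints, preconditioners and robust losses. Every event concerning $\hat\mu$ includes the requirement that the minimum is finite and attained at a single point. Otherwise $\rho=f=0$ would represent every estimator.

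**Definition 1 (Two losses).** The *pattern loss* of Qian and Jia (2012) and the mean squared error are

$$\ell_{PA}=\#\{u:\operatorname{sign}(\hat\mu_{u+1}-\hat\mu_u)\ne\operatorname{sign}(\mu^*_{u+1}-\mu^*_u)\},\qquad \mathrm{MSE}=\|\hat\mu-\mu^*\|^2/n.$$

*Pattern recovery* means $\ell_{PA}=0$. A jump of $\hat\mu$ is *false* if $\mu^*$ does not jump there. The number $\ell_F$ of false jumps is at most $\ell_{PA}$.

Qian and Jia (2012) showed that the FLSA fails to recover most patterns; see also Rojas and Wahlberg (2014). They restored recovery with the Puffer Transformation of Jia and Rohe (2015). Having seen a large bias in their simulations, they remarked that bias is traded against recovery, and suggested a two-stage estimator. We ask whether a better preconditioner, loss or penalty could make the second stage unnecessary.

Put $\Delta=\lfloor n/(2s+1)\rfloor$, and assume $s\ge1$ and $\Delta\ge2$. Then $n\le6s\Delta$. Let $\Theta(s,\kappa)$ consist of the signals with $s$ jumps, each of size at least $\kappa$, whose blocks have length at least $\Delta$.

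**Definition 2 (Price of pattern loss $k$).** Fix $\delta\in(0,1)$. For a family of estimators, $R(k)$ is the infimum of those $q$ for which some member satisfies $P(\ell_{PA}\le k,\ \mathrm{MSE}\le q)\ge1-\delta$ for all $\mu^*\in\Theta(s,\kappa)$.

For fixed $s,k,\delta$ and $\kappa\ge C\sigma\log n$, we prove the following rates. In each row $f$ ranges over all convex penalties.

| Loss $\rho(r)$ | Pattern loss | $R(k)$ |
|---|---|---|
| arbitrary | $k=0$ | $\asymp\sigma^2$ |
| $\frac12\lVert r\rVert^2$ | any $k$ | $\asymp\sigma^2n^{-2j/(2j+1)}$, with $j=\lfloor k/2s\rfloor$ |
| $\frac12\lVert Fr\rVert^2$, any matrix $F$ | $k\ge s$ | $\lesssim\sigma^2\log^2n/n$ |

The statistical problem itself is easy. Thresholding the differences of $Y$ and then averaging over blocks gives $\ell_{PA}=0$ and $\mathrm{MSE}=O_P(\sigma^2/n)$. So exact recovery by (1) costs a factor $n$.

A conflict between selection and estimation is well known for the Lasso (Fan and Li, 2001; Leng, Lin and Wahba, 2006; Zou, 2006). The closest results for whole classes of penalties concern least squares. Bellec (2018) bounds the bias caused by seminorm penalties at large signals. Zhang, Wainwright and Jordan (2017) construct designs on which separable penalties predict poorly. Celentano and Montanari (2022) find gaps between convex and optimal estimation under Gaussian designs.

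For blocky signals, Fan and Guan (2018) prove lower bounds for the total variation penalty when some blocks are short. With long blocks the FLSA has error $\sigma^2/n$ up to logarithms, and Lin et al. (2016) remove distant false jumps by post-processing. Hejný et al. (2024) restore pattern recovery by concave weights. Nonconvex methods locate jumps at optimal rates (Verzelen et al., 2023). To our knowledge, neither a barrier for arbitrary losses nor the trade-off between false jumps and error has been established before.

Section 2 proves a principle valid for any family of linear models, and Section 3 applies it to blocky signals. Section 4 treats least squares, Section 5 treats preconditioning, and Section 6 discusses the results. The longer proofs are in the appendix. The letter $C$ denotes constants, which are absolute unless stated otherwise.

## 2. Convex Penalties and the Residual

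Let $G$ be the set of data $y$ for which (1) has a finite minimum and a unique minimizer $m(y)$. Let $r(y)=y-m(y)$. For $0<\eta<1$, move the data towards the residual:

$$\Psi(y)=\eta y+(1-\eta)r(y)=r(y)+\eta\, m(y).$$

**Lemma 1.** *The map $\Psi$ is one-to-one on $G$.*

*Proof.* Suppose $r+\eta m=r'+\eta m'$, where primes refer to a second point $y'$. Then

$$y-r'=(1-\eta)m+\eta m',\qquad y'-r=\eta m+(1-\eta)m'.$$

By convexity,

$$[\rho(r')+f(y-r')]+[\rho(r)+f(y'-r)]\le[\rho(r)+f(m)]+[\rho(r')+f(m')].\tag{2}$$

Each bracket on the left is at least the corresponding bracket on the right, so both pairs are equal. Uniqueness gives $r=r'$. Hence $m=m'$ and $y=y'$. ∎

The proof only exchanges two residuals, which is why the loss need not be convex.

**Lemma 2.** *Let $E$ be a subspace of dimension $d$, and let $K\subset G$ be a compact subset of a translate of $E$. Suppose that $m(K)\subset E$ and that $m$, $\rho\circ r$ and $f\circ m$ are continuous on $K$. Then $\operatorname{vol}_d\Psi(K)\ge\eta^d\operatorname{vol}_dK$.*

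Both lemmas adapt arguments from optimal transport. The residual map is optimal for the cost $f(y-r)$, and $\Psi$ is its displacement interpolation (McCann, 1997). The proof of Lemma 2, in Appendix A, follows the discretization of Cavalletti and Huesmann (2015).

Now let $A_t$, for $t$ in a finite set $\mathcal T$, be $n\times d$ matrices of rank $d$ with column spaces $E_t$. Draw $t$ uniformly. Let $\mathcal B(\tau)$ be the largest probability with which *any* rule identifies $t$ from $A_t\gamma+\epsilon$, where $\gamma\sim N(0,\tau^2I_d)$ is independent of $t$ and $\epsilon$.

**Theorem 1.** *Let $0<\tau<\kappa$, with $\sigma^2(A_t^TA_t)^{-1}\preceq\tau^2I_d$ for all $t$. Draw $t$ uniformly and, independently, $\beta^*$ uniformly from a cube of side $\kappa$ inside $[-3\kappa,3\kappa]^d$. Let $Y=A_t\beta^*+\epsilon$, and let $\beta^{LS}$ be its least squares coefficient on $A_t$. Let $\mathcal G$ be the event that $\hat\mu=A_t\hat\beta$ for some $\hat\beta$, that $\hat\mu$ lies in no other $E_{t'}$, and that*

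$$\|\hat\beta-\beta^*\|\le\tau\sqrt d,\qquad\|\beta^{LS}-\beta^*\|\le\tau\sqrt d.$$

*Then every estimator (1) satisfies $P(\mathcal G)\le C^d\,\mathcal B(\tau)$.*

*Proof.* Take $\eta=\tau/\kappa$. Describe a point of $\mathbb R^n$ by its least squares coefficient on $A_t$ and its component in $E_t^\perp$. Let $\omega_t$ be the product of Lebesgue measure on the first coordinate and $N(0,\sigma^2I)$ on the second. The law $P_t$ of $Y$ given $t$ has density at most $\kappa^{-d}$ with respect to $\omega_t$.

On $\mathcal G$, the coefficient of $\Psi(Y)$ is

$$(\beta^{LS}-\beta^*)-(1-\eta)(\hat\beta-\beta^*)+\eta\beta^*,$$

which has norm at most $5\tau\sqrt d$. Let $G_t$ be the set of $y\in G$ for which $\Psi(y)$ obeys this bound and $m(y)$ lies in $E_t$ and in no other $E_{t'}$. These sets are disjoint, and $\mathcal G$ implies $Y\in G_t$.

Minimizers are measurable (Rockafellar and Wets, 1998, Theorem 14.37). By Lusin's theorem there are compact sets $K_t\subset G_t$, with $P_t(K_t)$ arbitrarily close to $P_t(G_t)$, on which the continuity assumptions of Lemma 2 hold. On $K_t$ the map $\Psi$ preserves each translate of $E_t$. Lemma 2 and Fubini's theorem give

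$$P_t(K_t)\le\kappa^{-d}\omega_t(K_t)\le\tau^{-d}\omega_t(\Psi(K_t)).$$

Let $Q_t$ be the law of $A_t\gamma+\epsilon$. Under $Q_t$ the coefficient is centered Gaussian with covariance between $\tau^2I$ and $2\tau^2I$. Thus $dQ_t/d\omega_t\ge(4\pi\tau^2)^{-d/2}e^{-25d/2}$ on $\Psi(K_t)$, and so

$$P_t(K_t)\le C^dQ_t(\Psi(K_t)).$$

By Lemma 1 the sets $\Psi(K_t)$ are disjoint, so they define a rule for identifying $t$. Averaging over $t$ completes the proof. ∎

Up to the factor $C^d$, then, a convex penalty selects models no better than the best rule would if the signal were as small as the estimation error. The actual signal strength $\kappa$ does not appear in the bound.

## 3. Pattern Recovery with an Arbitrary Loss

In all lower bounds the jump locations are independent, with

$$t_i\ \text{uniform on}\ I_i=\{(2i-1)\Delta+1,\dots,2i\Delta\},\qquad i=1,\dots,s.\tag{3}$$

Every block then has length at least $\Delta$.

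**Lemma 3.** *Under (3), with known block levels and nonzero jumps $J_i$, no rule identifies $(t_1,\dots,t_s)$ with probability greater than $\prod_iC(J_i^2/\sigma^2+1/\Delta)$.*

*Proof.* Maximum likelihood is optimal and treats the windows $I_i$ independently. Let $x=|J_i|/2\sigma$, let $S_h$ be a standard Gaussian random walk, and put $p(N)=P(S_h<hx\text{ for }1\le h\le N)$. The success probability in window $i$ is

$$\frac1\Delta\sum_{N=0}^{\Delta-1}p(N)\,p(\Delta-1-N).$$

Sparre Andersen's identity (Feller, 1971, XII.7) and the bound $P(S_h<hx)\le\frac12+x\sqrt h$ give, for $0<z<1$,

$$\sum_{N\ge0}p(N)z^N=\exp\Big\{\sum_{h\ge1}\frac{z^h}{h}P(S_h<hx)\Big\}\le\frac{e^{Cx/\sqrt{1-z}}}{\sqrt{1-z}}.$$

Since $p$ is nonincreasing, the choice $z=1-1/N$ yields $p(N)\le CN^{-1/2}$ for $2\le N\le x^{-2}$. Hence $p(N)\le C\{x+(N+1)^{-1/2}\}$ for all $N$. The displayed average is therefore at most $C(x^2+1/\Delta)$. ∎

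**Theorem 2.** *Let $\kappa>0$. Draw the locations by (3). Independently, draw the levels $\beta_0^*,\dots,\beta_s^*$ independently and uniformly from $[0,\kappa]$ for even indices and from $[2\kappa,3\kappa]$ for odd indices. Then $\mu^*\in\Theta(s,\kappa)$, and every estimator (1) satisfies, for all $q>0$,*

$$P(\ell_{PA}=0,\ \mathrm{MSE}\le q)\le\Big\{C\Big(\frac q{\sigma^2}+\frac{\log\Delta}\Delta\Big)\Big\}^s.$$

*Proof.* Put $\tau^2=6q+6\sigma^2\log\Delta/\Delta$. If $\tau\ge\kappa$, every jump has size at most $3\tau$, and Lemma 3 gives the result.

Otherwise apply Theorem 1 with $d=s+1$ and the block indicators as the columns of $A_t$. We have $A_t^TA_t\succeq\Delta I$ and $\sigma^2/\Delta\le\tau^2$. If $\ell_{PA}=0$, then $\hat\mu$ lies in $E_t$ and in no other $E_{t'}$. If also $\mathrm{MSE}\le q$, then $\|\hat\beta-\beta^*\|^2\le nq/\Delta\le\tau^2d$. Moreover,

$$P(\|\beta^{LS}-\beta^*\|^2>\tau^2d)\le P(\chi_d^2>6d\log\Delta)\le2^{d/2}\Delta^{-3d/2}\le\Delta^{-d}.$$

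The probability in question is thus at most $C^{s+1}\mathcal B(\tau)+\Delta^{-s-1}$. Revealing $\gamma$ and using Lemma 3,

$$\mathcal B(\tau)\le E\prod_{i=1}^sC\Big\{\frac{(\gamma_i-\gamma_{i-1})^2}{\sigma^2}+\frac1\Delta\Big\}\le\Big\{C\Big(\frac{\tau^2}{\sigma^2}+\frac1\Delta\Big)\Big\}^s.$$

The last step applies Cauchy–Schwarz to the odd and even factors, which are independent within each group. ∎

The jumps in Theorem 2 alternate in direction. By Theorem 4 of Qian and Jia (2012), such patterns satisfy the irrepresentable condition. The obstruction therefore remains when that condition holds.

## 4. Penalized Least Squares

We now allow false jumps and consider

$$\hat\mu(\lambda)=\operatorname*{argmin}_\mu\ \tfrac12\|Y-\mu\|^2+\lambda f(\mu),\qquad\lambda>0.\tag{4}$$

**Theorem 3.** *Let $j,k\ge0$ be integers, $\theta\in(0,1]$, $\eta\in(0,\frac12]$ and $L\ge1$, with $\Delta^{1/(2j+1)}\ge4L^2/\eta$. Put*

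$$q=\frac{\theta\eta^2}{48L^2}\,\sigma^2\Delta^{-2j/(2j+1)},\qquad B=3\sigma^2(2s+2k+1)\log n.$$

*Fix the block levels and draw the locations by (3). The following hold for every convex penalty $f$.*

*(a) If $k\le2(1-\theta)(j+1)s$ and $\min_i|J_i|\ge B/(L\sigma)$, then for each $\lambda$,*

$$P\big(\hat\mu(\lambda)\text{ has }\ell_F\le k\text{ and }\mathrm{MSE}\le q\big)\le C\eta^{1/4}/\theta+1/n.$$

*(b) If $k\le(1-\theta)(j+1)s$ and $\min_i|J_i|\ge(B+nq)/(L\sigma)$, then*

$$P\big(\text{some }\hat\mu(\lambda)\text{ has }\ell_F\le k\text{ and }\mathrm{MSE}\le q\big)\le C\eta^{1/8}/\theta+1/n.$$

The proof is in Appendix B. For (a), it shows that an accurate fit needs a false jump on each side of a true jump at each of $j+1$ distance scales.

We note three consequences. The first two assume jumps as large as the theorem requires with $L=1$.

- Take $j=0$, fixed $s$ and $\theta=1/(2s)$. A consistent estimator has at least $2s$ false jumps with probability tending to one. So at least two thirds of its jumps are false.
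- Fix $A>0$. Take the largest $j$ with $\Delta^{1/(2j+1)}\ge(\log\Delta)^{A+1}$, together with $\eta=(\log\Delta)^{-1/4}$ and $\theta=\frac12$. An error of $\sigma^2(\log\Delta)^A/\Delta$ then requires at least a constant times $s\log\Delta/\log\log\Delta$ false jumps. By (b), this holds even if an oracle chooses $\lambda$.
- For fixed $s$, $k$ and jump sizes, take $L\asymp\log n$ in (a). The same rates persist up to a factor $\log^2n$.

The rates in (a) are attained.

**Theorem 4.** *Fix $s,j,\delta$. There are constants $C,n_0$ depending only on these with the following property. For $n\ge n_0$ there is a polyhedral convex $f$ such that, if $\kappa\ge C\sigma\sqrt{\log n}$, the estimator $\hat\mu(1)$ satisfies*

$$P\big(\ell_{PA}\le2js,\ \mathrm{MSE}\le C\sigma^2n^{-2j/(2j+1)}\big)\ge1-\delta\qquad\text{for all }\mu^*\in\Theta(s,\kappa).$$

The penalty attaches a fixed correction $v_u\in\mathbb R^n$ to each step $X_u$. Let $U=\{\Delta,\dots,n-\Delta\}$, and choose $w_u,\gamma,\kappa_0\ge0$. Define

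$$f(\mu)=\min\Big\{\sum_{u\in U,\ \xi=\pm1}(w_u\alpha_{u\xi}-\gamma x_{u\xi}):\ \mu=c\mathbf 1+\sum_{u,\xi}\xi(\alpha_{u\xi}X_u-x_{u\xi}v_u)\Big\}.\tag{5}$$

Here $c$ is free, $x_{u\xi}\ge0$ and $\alpha_{u\xi}\ge\kappa_0x_{u\xi}$. In addition, the $x_{u\xi}$ sum to at most one over both signs and any $\Delta$ consecutive positions. An infeasible $\mu$ has $f(\mu)=\infty$. Thus $f$ is polyhedral and convex, and (4) is a quadratic program with $O(n)$ variables.

**Lemma 4.** *Let $m=c\mathbf 1+\sum_i\xi_i(\alpha_iX_{t_i}-v_{t_i})$, where $\alpha_i\ge\kappa_0$ and the $t_i\in U$ are at least $\Delta$ apart. For $z\perp\mathbf 1$, put*

$$g(u,\xi)=w_u-\xi\langle z,X_u\rangle,\qquad H(u,\xi)=\gamma-\kappa_0g(u,\xi)-\xi\langle z,v_u\rangle.$$

*Suppose that $g\ge0$, $g(t_i,\xi_i)=0$ and $H(t_i,\xi_i)\ge0$. Suppose also that whenever $H(u,\xi)>0$, there is an $i$ with $|u-t_i|<\Delta/2$ and $H(u,\xi)\le H(t_i,\xi_i)$. Then $z\in\partial f(m)$.*

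*Proof.* For any representation of any $\mu$ in (5), the quantity $\langle z,\mu\rangle$ minus its cost equals

$$\sum_{u,\xi}\{-\alpha_{u\xi}g(u,\xi)+x_{u\xi}(\gamma-\xi\langle z,v_u\rangle)\}\le\sum_{u,\xi}x_{u\xi}H(u,\xi)\le\sum_iH(t_i,\xi_i).$$

The given representation of $m$ is feasible and attains equality. Hence $m$ maximizes $\langle z,\mu\rangle-f(\mu)$. ∎

Appendix C deduces Theorem 4 from Lemma 4. Its weights are concave, an idea used for pattern recovery by Hejný et al. (2024).

## 5. Preconditioned Least Squares

The Puffer Transformation measures the residual through its first differences. We use all dyadic lags instead. Let $h$ range over the powers of two in $[1,\Delta/2]$, and let $F$ be the positive definite matrix with

$$\|Fr\|^2=\Big(\sum_ir_i\Big)^2+\sum_hh^{-1/2}\sum_{i=1}^{n-h}(r_{i+h}-r_i)^2.$$

Let $M=C_0\sigma\log n$ for a large absolute constant $C_0$. In (5), take

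$$v_u=3M(X_u-X_{u+1}),\qquad w_u=15M,\qquad\gamma=90M^2,\qquad\kappa_0=180M.$$

**Theorem 5.** *Let $\hat\mu$ minimize $\frac12\|F(Y-\mu)\|^2+f(\mu)$, and let $\mu^*\in\Theta(s,\kappa)$ with $\kappa\ge193M$. With probability at least $1-2/n$, the jumps of $\hat\mu$ are exactly at the points $t_i$ and $t_i+1$, both with the sign of $J_i$, and*

$$\ell_{PA}=s,\qquad\mathrm{MSE}\le Cs^3\sigma^2\log^2n/n.$$

*Proof.* For $r\perp\mathbf 1$, the vector $z=F^TFr$ is orthogonal to $\mathbf 1$. For $\Delta\le u\le n-\Delta+1$,

$$Z(u):=\langle z,X_u\rangle=\sum_hh^{-1/2}\sum_{i=u-h+1}^u(r_{i+h}-r_i).$$

The right side is unchanged when a constant is added to $r$. Its values at $r=X_t$ and at $r=X_t-X_{t+1}$ are $\Gamma(u-t)$ and $K(u-t)$ respectively, where

$$\Gamma(x)=\sum_h\frac{(h-|x|)_+}{\sqrt h},\qquad K(x)=\sum_h\frac{\mathbf 1\{-h<x\le0\}-\mathbf 1\{0<x\le h\}}{\sqrt h}.$$

Both functions vanish outside $(-\Delta/2,\Delta/2]$. They satisfy

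$$0\le\Gamma\le\Gamma(0),\qquad\Gamma(0)\ge\max(1,\sqrt\Delta/2),\qquad1\le K(0)<4,$$

and $-4\le K(x)\le K(0)-1$ for $x\ne0$.

Let $N(u)$ be the value of the right side at $r=\epsilon$. Its variance is at most $2\sigma^2\sum_{x\le n}16/x$. So with probability at least $1-2/n$, we have $|N(u)|\le M$ for all these $u$, and $\sqrt n|\bar\epsilon|\le M$. We work on this event.

Let $\xi_i=\operatorname{sign}J_i$, and define $c_i$ by

$$c_i\Gamma(0)=15M-3MK(0)-\xi_iN(t_i)\in[2M,13M].$$

Put $\nu=\sum_i\xi_i(c_iX_{t_i}+v_{t_i})$. Let $r$ be the centered version of $\epsilon+\nu$, and set $m=Y-r$. Then $m$ has the form in Lemma 4, with $\alpha_i=|J_i|-c_i\ge\kappa_0$.

By construction, $\xi_iZ(t_i)=15M$. At the other points of $(t_i-\Delta/2,t_i+\Delta/2]$,

$$-13M\le\xi_iZ(u)\le M+c_i\Gamma(0)+3M(K(0)-1)\le14M.$$

Outside these disjoint intervals, $|Z|\le M$. Thus $g=0$ at the pairs $(t_i,\xi_i)$, and $g\ge M$ elsewhere. Also $|\langle z,v_u\rangle|=3M|Z(u)-Z(u+1)|\le\gamma$. Hence $H\ge0$ at those pairs and $H\le0$ elsewhere.

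Lemma 4 gives $F^TF(Y-m)\in\partial f(m)$, so $\hat\mu=m$ by strict convexity. Its jumps are $\xi_i(\alpha_i-3M)$ at $t_i$ and $3M\xi_i$ at $t_i+1$. Finally,

$$\|m-\mu^*\|\le\sqrt n|\bar\epsilon|+\|\nu\|\le M+26sM\sqrt{n/\Delta}+3M\sqrt s\le Cs^{3/2}M.\qquad∎$$

This completes the table in Section 1. Its first row follows from Theorem 2 and from Theorem 4 with $j=0$. For the second row, combine Theorem 4 with Theorem 3(a), taking $L=1$, $\theta=1-k/\{2(j+1)s\}$ and a small constant $\eta$. The class $\Theta(s,\kappa)$ contains the large jumps that this requires. The third row is Theorem 5.

## 6. Conclusions and Discussions

The bias that Qian and Jia observed cannot be removed by another preconditioner, loss or convex penalty. A fixed criterion (1) that recovers patterns exactly has, up to a constant, at least the error of the raw data. To do better one needs something outside (1), such as refitting, data-dependent weights or a nonconvex penalty.

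Preconditioning nevertheless does something that no penalty can do alone. With one false jump per true jump, every estimator (4) with fixed $\lambda$ is inconsistent, while a preconditioned estimator is within logarithms of the parametric rate.

The lower bounds allow $s$ to grow, but we match them only for fixed $s$. The penalties (5) were designed to prove sharpness, and we have not tested them numerically. For data-dependent $\lambda$, Theorem 3(b) leaves a factor of two in the number of false jumps, and it treats only least squares.

## Appendix A. Proof of Lemma 2

Define $f_N(x)=\inf_u\{f(u)+N\|x-u\|^2\}+\|x\|^2/N$. This function is finite, continuous and strictly convex, and $f_N(x)\le f(x)+\|x\|^2/N$. The infimum is continuous in $x$ and increases to $f$. Hence $\liminf f_N(x_N)\ge f(x)$ whenever $x_N\to x$.

Let $\mathrm{val}(y)=\rho(r(y))+f(m(y))$ and $c_N(y,y')=\rho(r(y'))+f_N(y-r(y'))$. The function $c_N$ is continuous on $K\times K$, and $c_N(y,y)\le\mathrm{val}(y)+O(1/N)$ uniformly on $K$. So there is a finite set $K_N\subset K$ with

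$$\min_{y'\in K_N}c_N(y,y')\le\mathrm{val}(y)+O(1/N)\qquad\text{uniformly on }K.$$

Let $\pi_N(y)$ be the first minimizer in a fixed ordering of $K_N$, and put $\Psi_N(y)=\eta y+(1-\eta)r(\pi_N(y))$.

The map $\Psi_N$ is one-to-one. Indeed, suppose two points have the same image, and exchange their residuals as in (2), with $f_N$ in place of $f$. If their fitted values $y-r(\pi_N(y))$ differ, the inequality is strict, contradicting optimality. If the fitted values agree, so do the points.

On each of the finitely many Borel sets where $\pi_N$ is constant, $\Psi_N$ is a homothety of ratio $\eta$ within the given translate of $E$. Therefore $\operatorname{vol}_d\Psi_N(K)=\eta^d\operatorname{vol}_dK$.

Suppose that $y_N\to y$ and $\pi_N(y_N)\to y'$ along a subsequence. Passing to the limit gives $\rho(r(y'))+f(y-r(y'))\le\mathrm{val}(y)$, so $r(y')=r(y)$ by uniqueness. By compactness, $\Psi_N\to\Psi$ uniformly on $K$. Every neighborhood of the compact set $\Psi(K)$ thus contains $\Psi_N(K)$ for large $N$. Shrinking the neighborhood proves the lemma. ∎

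## Appendix B. Proof of Theorem 3

We first show that a random walk with any drift cannot be nearly monotone on a large set unless it rises quickly.

**Lemma 5.** *Let $T\subset\{1,\dots,n-1\}$ carry a nonrandom total order $\prec$. Let $\zeta(u)$ be a nonrandom function plus $\pm\langle\epsilon,X_u\rangle$, with a fixed sign, and let $x>0$. Let $Q\subset T$ be a random set such that $\zeta(u')\ge\zeta(u)-x$ whenever $u\prec u'$ in $Q$. Let $\Lambda\ge0$ be a random bound for the range of $\zeta$ on $Q$. Then for each integer $D\ge1$,*

$$(E|Q|)^2\le|T|\Big(1+\frac{8x\sqrt D}\sigma\Big)\Big(\frac{|T|}D+1+\frac{E\Lambda}x\Big).$$

*Proof.* Let $\zeta^*$ be the running maximum of $\zeta$ along $Q$, so that $\zeta\le\zeta^*\le\zeta+x$. Cut $T$ into $\lceil|T|/D\rceil$ runs of at most $D$ elements, consecutive for $\prec$. Label $u\in Q$ by its run and by $\lfloor(\zeta^*(u)-\min_Q\zeta^*)/x\rfloor$. Both coordinates are nondecreasing, so the number $N_1$ of labels is at most $|T|/D+1+\Lambda/x$.

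Let $N_2$ count the ordered pairs $(u,u')$ in a common run of $T$ with $|\zeta(u)-\zeta(u')|\le2x$. Every pair with equal labels is counted, so $|Q|^2\le N_1N_2$.

For $u\ne u'$, the Gaussian density bound gives $P(|\zeta(u)-\zeta(u')|\le2x)\le2x/(\sigma\sqrt{|u-u'|})$. The sum of $|u-u'|^{-1/2}$ over at most $D$ values $u'\ne u$ is at most $4\sqrt D$. Hence $EN_2\le|T|(1+8x\sqrt D/\sigma)$. Finally, $(E|Q|)^2\le EN_1\,EN_2$ by Cauchy–Schwarz. ∎

**Step 1: comparing locations.** Let $\Omega$ be the event that $|\sum_{i\in I}\epsilon_i|\le\sigma\sqrt{6|I|\log n}$ for all intervals $I$. It has probability at least $1-1/n$. On $\Omega$, every vector $\nu$ with at most $2s+2k$ jumps satisfies $|\langle\epsilon,\nu\rangle|\le\sqrt{2B}\|\nu\|$. Consequently,

$$\langle\epsilon,\nu\rangle+\tfrac12\|\nu\|^2\ge-B.\tag{6}$$

Call $(t,\epsilon)$ *good* if $\Omega$ and the event in the theorem both hold. For a good pair, let $m$ be the estimate; in (b), select one successful $\lambda$. Write $\mu_t$ for the signal, $v=\mu_t-m$ and $r=\epsilon+v$. Optimality means $r\in\lambda\partial f(m)$.

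For two good pairs, (6) applied to $v-v'$ gives

$$\begin{aligned}\lambda\{f(m')-f(m)\}&\ge\langle r,\mu_{t'}-\mu_t\rangle+\langle\epsilon+v,v-v'\rangle\\&\ge\langle r,\mu_{t'}-\mu_t\rangle+\tfrac12\|v\|^2-\tfrac12\|v'\|^2-B.\end{aligned}\tag{7}$$

In (a), let $\varphi(t)$ be the infimum of $\lambda f(m)+\frac12\|v\|^2$ over those $\epsilon$ for which $(t,\epsilon)$ is good. In (b), let it be the infimum of $f(m)$. Set $\varphi(t)=0$ if there is no such $\epsilon$. The function $\varphi$ is nonrandom. It is finite because $f$ is bounded below on bounded sets.

Let the primed pair approach its infimum in (7). For good $(t,\epsilon)$ and any $t'$ belonging to some good pair, we obtain

$$\langle r,\mu_{t'}-\mu_t\rangle\le\begin{cases}\varphi(t')-\varphi(t)+B&\text{in (a)},\\B+nq&\text{in (b), if }\varphi(t')\le\varphi(t).\end{cases}$$

Now fix $i$ and all locations except $u=t_i$, and regard $\varphi$ as a function of $u$. Put

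$$\zeta(u)=\begin{cases}\varphi(u)/|J_i|-\operatorname{sign}(J_i)\langle\epsilon,X_u\rangle&\text{in (a)},\\-\operatorname{sign}(J_i)\langle\epsilon,X_u\rangle&\text{in (b)}.\end{cases}$$

If $(u,\epsilon)$ and $(u',\epsilon)$ are good, dividing by $|J_i|$ yields

$$\zeta(u')\ge\zeta(u)-|\langle v,X_{u'}-X_u\rangle|-L\sigma,\tag{8}$$

where $v$ belongs to $(u,\epsilon)$. In (b), this requires $\varphi(u')\le\varphi(u)$.

**Step 2: distance scales.** Put

$$b=\lfloor(\Delta/2)^{1/(2j+1)}\rfloor,\qquad\mathcal E=\eta^2\sigma^2b/L^2.$$

Then $b\ge\Delta^{1/(2j+1)}/4\ge L^2/\eta\ge2$, and $nq\le\theta s\mathcal E/2$.

Call jump $i$ *light* if the sum of squares of $v$ over $((2i-\frac32)\Delta,(2i+\frac12)\Delta]$ is at most $\mathcal E$. These intervals are disjoint. So for a good pair, at most $\theta s/2$ jumps are not light.

Let $D_0=[1,b]$ and $D_l=(b^{2l-1},b^{2l+1}]$ for $1\le l\le j$. The $2(j+1)s$ sets of positions $t_i\pm D_l$ are called *slots*. They are disjoint and contain no true jump. A slot is *empty* if $m$ has no jump in it.

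Fix $i$ and $l$. Put $\varrho=3\sqrt\eta$. Let $d=\lceil L^2/\eta\rceil$ if $l=0$, and $d=b^{2l}$ otherwise. Then

$$1/\eta\le d\le\Delta,\qquad\mathcal Ed\le\varrho^2\sigma^2\Delta,\qquad L\le\sqrt{\eta d}.\tag{9}$$

Suppose that $i$ is light and that its $l$th slot on the side of $u'\in I_i$ is empty. We claim that

$$L\sigma+|\langle v,X_{u'}-X_u\rangle|\le\varrho\sigma\big(\sqrt d+|u'-u|/\sqrt d\big).\tag{10}$$

Up to sign, the inner product sums the first $h=|u'-u|$ entries of $v$ on that side of $u$.

For $l\ge1$, any initial sum of at most $b^{2l-1}$ entries is bounded by $\sqrt{\mathcal Eb^{2l-1}}$. The following entries, up to number $b^{2l+1}$, are equal, so each is bounded by $\sqrt{2\mathcal E/b^{2l+1}}$. If $h>b^{2l+1}$, the whole sum is bounded by $\sqrt{\mathcal Eh}\le h\sqrt{\mathcal E/b^{2l+1}}$. In all cases it is bounded by $\eta\sigma(b^l+2b^{-l}h)$.

For $l=0$, the same argument gives the bound $h\sqrt{\mathcal E/b}=\eta\sigma h/L\le\sqrt{2\eta}\,\sigma h/\sqrt d$. Together with (9), these bounds prove (10).

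**Step 3: part (a).** Fix a right slot. Left slots are handled by reversing the order. Let $Q$ be the set of $u\in I_i$ for which $(u,\epsilon)$ is good, $i$ is light and this slot is empty. Given the other locations, the probability of these three events is $E|Q|/\Delta$.

By (8) and (10), Lemma 5 applies to $\zeta(u)+\varrho\sigma u/\sqrt d$, with the natural order and $x=\varrho\sigma\sqrt d$. Using (8) in both directions, the range of $\zeta$ on $Q$ is at most $\sqrt{\mathcal E\Delta}+L\sigma$. By (9), we may therefore take $\Lambda=3x\Delta/d$. With $D=d$,

$$(E|Q|/\Delta)^2\le5(1/d+8\varrho)\le C\sqrt\eta.$$

For a good pair, at most a fraction $1-\theta$ of the slots is nonempty. So at least a fraction $\theta/2$ of the slots is empty and belongs to light jumps. By Markov's inequality, a good pair has probability at most $C\eta^{1/4}/\theta$. Adding $P(\Omega^c)$ proves (a).

**Step 4: part (b).** Merge $t_i+D_l$ and $t_i-D_l$ into one slot, leaving $(j+1)s$ slots. Define $Q$ as before. Cut $I_i$ into intervals $T$ with $d\le|T|<2d$, and order each by decreasing $\varphi$, breaking ties in a fixed way.

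By (8) and (10), Lemma 5 applies to $\zeta$ and $Q\cap T$ with $x=3\varrho\sigma\sqrt d$. Let $\Lambda$ be the range of $\zeta$ on $T$. Doob's inequality gives $E\Lambda\le C\sigma\sqrt d$. Since $\varrho d\ge1$, we have $D:=\lceil\varrho d\rceil\le2\varrho d$, and

$$\Big(\frac{E|Q\cap T|}{|T|}\Big)^2\le\frac C\varrho\Big(\frac1d+\varrho^{3/2}\Big)\le C\eta^{1/4}.$$

Thus $E|Q|/\Delta\le C\eta^{1/8}$. The counting argument of Step 3 proves (b). ∎

## Appendix C. Proof of Theorem 4

Constants here may depend on $s,j,\delta$. Let $b=\lfloor n^{1/(2j+1)}\rfloor$. For large $n$, we have $b\ge2$ and $b^{2j-1}<\Delta/2$. Let $a$ be a large constant multiple of $\sigma$, and define

$$V(x)=a\sum_{l=0}^{j-1}b^{-l}(b^{2l+1}-|x|)_+,\qquad p(u)=\frac{2ab^{-j}}\Delta u(n-u),$$

$$\psi(d)=V(0)-V(d)+ab^{-j}d=a\sum_{l=0}^{j-1}b^{-l}\min(d,b^{2l+1})+ab^{-j}d.$$

Splitting the range of $d$ at $b,b^3,\dots,b^{2j-1}$ shows that

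$$\psi(d)\ge\frac a2\min_{0\le l\le j}(b^l+b^{-l}d),\qquad d\ge1.\tag{11}$$

For a function $Z$ on $\{0,\dots,n\}$ vanishing at both ends, let $[Z]$ be the vector with entries $Z(i-1)-Z(i)$. Then $[Z]\perp\mathbf 1$ and $\langle[Z],X_u\rangle=Z(u)$. In (5), take

$$v_u=[V(\cdot-u)],\qquad w_u=V(0)+p(u),\qquad\gamma=2MV(0),\qquad\kappa_0=8M,$$

where $M$ is a large constant multiple of $\sigma\sqrt{\log n}$. The vector $v_u$ has $2j$ jumps away from $u$, and its jump at $u$ is at most $4a$. Summing over the terms of $V$ gives

$$\|v_u\|\le ja\sqrt{2b},\qquad\|v_u\|_1=2V(0),\qquad\|v_u-v_{u'}\|_1\le4\psi(|u-u'|).\tag{12}$$

**The noise.** Let $\Pi$ be the projection onto vectors constant on the true blocks. Let $N(u)=\langle(I-\Pi)\epsilon,X_u\rangle$, and let $d(u)$ be the distance from $u$ to $\{0,t_1,\dots,t_s,n\}$.

On each block, $N$ is a sampled Brownian bridge. A bridge of length $\ell$ crosses the line $h+cx$, with $h,c>0$, with probability

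$$\exp\{-2h(h+c\ell)/(\sigma^2\ell)\}\le e^{-2hc/\sigma^2}.$$

Apply this to the lines $a(b^l+b^{-l}x)/4$, from both ends of each block and with both signs. By (11),

$$|N(u)|\le\psi(d(u))/2\qquad\text{for all }u,\tag{13}$$

except with probability $4(s+1)(j+1)e^{-a^2/(8\sigma^2)}$. So with probability at least $1-\delta$, we have (13), $\|\epsilon\|_\infty\le2\sigma\sqrt{\log n}$ and $\|\Pi\epsilon\|\le C\sigma$. We work on this event.

**The candidate.** Let $\xi_i=\operatorname{sign}J_i$. Let $\Lambda$ interpolate linearly the values $\xi_ip(t_i)$ at the $t_i$ and zero at $0$ and $n$. Then $[\Lambda]$ is constant on the true blocks, with entries bounded by $36s^2ab^{-j}$. On each block $|\Lambda|$ lies below the chord of $p$, so

$$p(u)-|\Lambda(u)|\ge ab^{-j}d(u).\tag{14}$$

Put

$$z=(I-\Pi)\epsilon+[\Lambda]+\sum_i\xi_iv_{t_i},\qquad m=Y-z=\mu^*+\Pi\epsilon-[\Lambda]-\sum_i\xi_iv_{t_i}.$$

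Then $z\perp\mathbf 1$ and $\|z\|_\infty\le M$. For $\kappa\ge C\sigma\sqrt{\log n}$, the vector $m$ has the form in Lemma 4, with $\alpha_i>\kappa_0+4a$. It has the correct sign at each true jump and $2js$ further jumps. By (12),

$$\|m-\mu^*\|^2\le C\sigma^2(1+nb^{-2j}+b)\le C\sigma^2n^{1/(2j+1)}.$$

It remains to show that $z\in\partial f(m)$.

**Optimality.** We have $\langle z,X_u\rangle=N(u)+\Lambda(u)+\sum_i\xi_iV(u-t_i)$, and the terms of the last sum have disjoint supports. Hence $g(t_i,\xi_i)=0$. By (13) and (14),

$$g(u,\xi)\ge\psi(d(u))/2\ge0.$$

By (12), $|\langle z,v_u\rangle|\le\gamma$. Therefore $H(t_i,\xi_i)\ge0$, and $H(u,\xi)\le0$ whenever $g(u,\xi)\ge V(0)/2$. For $u\in U$, write $d=d(u)$. There are three cases.

(i) If $u$ is at least $\Delta/2$ from every $t_i$, then $d\ge\Delta/2$ and $g\ge\psi(d)/2\ge V(0)/2$. So $H\le0$.

(ii) If $|u-t_i|<\Delta/2$ and $\xi=-\xi_i$, then

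$$g\ge V(0)+V(d)+ab^{-j}d-\psi(d)/2\ge V(0)/2.$$

Again $H\le0$.

(iii) If $|u-t_i|<\Delta/2$ and $\xi=\xi_i$, then (12) gives

$$H(u,\xi_i)-H(t_i,\xi_i)\le-\kappa_0\psi(d)/2+4M\psi(d)=0.$$

Lemma 4 gives $Y-m\in\partial f(m)$, so $\hat\mu(1)=m$. ∎
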